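\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\imp}{\rightarrow}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\live}{\operatorname{live}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}

\title{On Atomic Model Representations for\\ Monadic Shallow Linear Horn Clauses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several first-order calculi represent models by atoms, implicit generalizations, or atoms with disequality constraints. Teucke, Voigt and Weidenbach translated the linear fragments of these formalisms into monadic, shallow, linear Horn (MSLH) clauses. We ask about the opposite direction: which finite MSLH clause sets have a Herbrand model that these formalisms can represent? Our first result is that neither non-linearity nor equational constraints help. If an MSLH clause set has a model whose predicates are first-order definable in the term algebra, then it has a model that consists of the ground instances of finitely many linear atoms. This fails if clause heads may be non-linear, and it fails if they may be deep. Our second result is that the existence of such a model is decidable and EXPTIME-complete, even for clause sets known to be satisfiable. Atoms of exponential depth suffice, and in the worst case the number of atoms needed is triply exponential. Signatures are finite and clauses do not contain equality.
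\end{abstract}

\section{Introduction}\label{sec:intro}

A calculus that builds explicit models can only succeed on a satisfiable clause set if its formalism can express some model of that set. Over a finite signature, many of the formalisms in use fall into one of three classes:
\begin{enumerate}[label=(\arabic*)]
\item\label{c1} finite sets of linear atoms~\cite{FL96}, which are as expressive as linear implicit generalizations (IGs) and linear atoms with disequality constraints (ADCs);
\item\label{c2} the \emph{elementary} interpretations, whose predicates are first-order definable in the term algebra; they include non-linear atoms, IGs and ADCs~\cite{CLP04}, and the contexts of the model evolution calculus~\cite{BFT06,FP05};
\item\label{c3} tree automata, which correspond to finite models~\cite{Mat97} and to least models of MSLH clause sets~\cite{Wei99}.
\end{enumerate}
Class~\ref{c1} is contained in the other two, and these two are incomparable. Teucke, Voigt and Weidenbach~\cite{TVW19} use the inclusion of \ref{c1} in \ref{c3} to show that linear IGs and ADCs have the finite model property. In their discussion they point out that some MSLH clause sets, arising for instance from security protocols, have no model given by finitely many atoms. They do not ask which ones, and to our knowledge this has not been studied elsewhere. In other words: when is the recursion offered by a tree automaton really needed?

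The least model does not tell. The least model of
\[ N_1=\{P(a),\quad P(x)\imp P(g(x)),\quad \neg P(b)\} \]
is $\{P(g^i(a))\mid i\ge 0\}$, which is not elementary. Still, the two atoms $P(a)$ and $P(g(x))$ represent a model of $N_1$. The clause set
\[ N_2=N_1\cup\{P(g(x))\imp P(x)\} \]
has the same least model and the same negative clause. But finitely many atoms cannot distinguish $g^k(a)$ from $g^k(b)$ for large $k$, and the new clause leads from $P(g^k(b))$ to $P(b)$. So an error that is made at an arbitrarily large depth can travel to the root. In general MSLH clause sets such errors travel along several branches at once, and they meet in non-linear clause bodies.

Our first contribution is that classes \ref{c1} and \ref{c2} solve exactly the same MSLH clause sets (Theorem~\ref{thm:collapse}). Both restrictions on clause heads are needed for this. Consider the monadic form of the introductory example of~\cite{TVW19}, which goes back to~\cite{CLP04}:
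\[ \{T(f(x,x)),\quad T(f(g(x),g(y)))\imp T(f(x,y)),\quad \neg T(f(g(x),c))\}. \]
The single atom $T(f(x,x))$ represents a model. A model given by linear atoms would contain $T(f(g^{k+1}(c),g^k(c)))$ for large $k$, and hence $T(f(g(c),c))$. The same holds if the non-linear unit is replaced by $T(f(c,c))$ and $T(f(x,y))\imp T(f(g(x),g(y)))$, whose heads are linear but not shallow.

Our second contribution is a decision procedure. It runs in exponential time, which is optimal, and it yields a triply exponential bound on the number of atoms, which is attained up to the polynomial in the top exponent (Theorems~\ref{thm:upper} and~\ref{thm:lower}). If the procedure answers negatively, then no calculus that justifies satisfiability by an elementary model can succeed on the input, whatever its strategy.

Satisfiability of MSLH clause sets, and of the closely related class $\mathcal H_1$, has long been known to be decidable~\cite{Wei99,NNS02,Gou05}. Our calculus adds counters to the saturation procedures of these papers. The closest work on the present question is by Kostyukov, Mordvinov and Fedyukovich~\cite{KMF21}. They compare elementary and regular models of Horn clauses, and they prove a pumping lemma by which individual clause sets can be shown to have no elementary model. They do not give a decision procedure. There are also algorithms that decide whether a \emph{given} set of terms has a simpler representation~\cite{LM87,GGM11}. They do not apply here, since we quantify over all models. For other kinds of invariants, the existence problem is often undecidable~\cite{PISKS16,Mon26}. Cutting terms at a fixed depth is the abstraction of Sato and Tamaki~\cite{ST84}; in their terms, we decide whether any depth is sufficient. To bound the depth we use the game method for limitedness problems of Boja\'nczyk~\cite{Boj15}, which builds on work of Colcombet and L\"oding~\cite{CL08}.

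Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:calculus} introduces graded saturation and extracts linear atoms from a saturated set. Section~\ref{sec:elem} proves that graded saturation is sound for elementary models, which gives the first result. Section~\ref{sec:decide} contains the decision procedure and the lower bounds, and Section~\ref{sec:discussion} a discussion.

\section{Preliminaries}\label{sec:prelim}

The signature consists of a finite set $\F$ of function symbols, including a constant, and a finite set $\Pi$ of monadic predicates. The letter $B$ denotes subsets of $\Pi$. We write $\T$ for the set of ground terms and $\T^\infty$ for the set of finite and infinite ground trees. The subterm of $t$ at position $\pi$ is $t|_\pi$, the \emph{depth} of $\pi$ is its length $|\pi|$, and the \emph{height} $\hgt(t)$ is the greatest depth of a position of $t$.

An \emph{MSLH clause} has the form $P_1(s_1),\ldots,P_l(s_l)\imp\Delta$. The terms $s_j$ are arbitrary. The head $\Delta$ is empty, or $S(y)$, or $S(f(y_1,\ldots,y_n))$ with $n\ge0$ pairwise distinct variables. A clause with head $S(y)$ can be replaced by its instances under $y\mapsto f(y_1,\ldots,y_n)$, for all $f\in\F$ and fresh $y_i$. This preserves the Herbrand models and causes a polynomial increase in size. Throughout, $N$ is a finite MSLH clause set without heads $S(y)$, and $\nu$ is the size of $N$ together with its signature.

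We write $s\approx_h t$ if $s$ and $t$ carry the same symbols at all positions of depth less than $h$. Then they have the same positions of depth at most $h$. Each $\approx_h$ has finitely many classes. These classes generate a compact topology on $\T^\infty$, in which $\T$ is dense and every finite term is isolated. The \emph{cut} of $t$ at depth $h$ is the linear term obtained by putting distinct variables at all positions of depth $h$.

All interpretations $\I$ are Herbrand interpretations. We set $B^\I=\bigcap_{P\in B}P^\I$, with $\emptyset^\I=\T$. A finite set of atoms \emph{represents} the interpretation consisting of their ground instances. We call $\I$ \emph{$k$-definite} if every $P^\I$ is a union of $\approx_k$-classes of $\T$. Such a class is the set of ground instances of a cut. Hence $\I$ is represented by linear atoms if and only if it is $k$-definite for some $k$.

We call $\I$ \emph{elementary} if every $P^\I$ is a finite Boolean combination of sets of the form $\{u\sigma\mid\sigma\text{ grounding}\}$, where the terms $u$ need not be linear. By quantifier elimination, these are exactly the subsets of $\T$ that are first-order definable in the term algebra with equality~\cite{Mah88,CL89}. The \emph{$\delta$-profile} of $s\in\T$ consists of its $\approx_\delta$-class and the set of all pairs of positions $\pi,\pi'$ of depth at most $\delta$ with $s|_\pi=s|_{\pi'}$. If $\I$ is elementary and $\delta$ exceeds the heights of the terms $u$ that define it, then membership in each $B^\I$ depends only on the $\delta$-profile.

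\section{Graded Saturation}\label{sec:calculus}

Ordinary saturation reduces $N$ to clauses $B_1(y_1),\ldots,B_n(y_n)\imp P(f(y_1,\ldots,y_n))$. We attach a grade to every predicate in the body of such a clause. Informally, grade $h$ means that the argument only has to look like a member of the predicate down to depth $h$.

Fix a \emph{bound} $K\ge1$. A \emph{grading} is a map $\gamma\colon\Pi\to\{0,\ldots,K\}$. We set $\gamma^{\ge h}=\{P\mid\gamma(P)\ge h\}$ and $\supp\gamma=\gamma^{\ge1}$. Order, minimum and maximum of gradings are taken pointwise. The calculus derives three kinds of \emph{judgements}:
\begin{itemize}
\item \emph{graded clauses} $\langle\alpha_1,\ldots,\alpha_n\rangle\imp P(f)$, where $f$ is $n$-ary and the $\alpha_i$ are gradings;
\item $\live(B)$, which expresses that the predicates in $B$ have a common element;
\item the empty clause $\square$.
\end{itemize}

Let $1\le h\le\omega$. Given a set of judgements, a \emph{run of depth $h$ from $Q$} on $t\in\T^\infty$ labels the positions $\pi$ with $|\pi|\le h$ by sets $B_\pi$, subject to three conditions. The root has the label $\{Q\}$. For every other label, $\live(B_\pi)$ is in the set. If $|\pi|<h$ and $\pi$ carries $f$, then for every $P\in B_\pi$ the set contains some $\langle\alpha_1,\ldots,\alpha_n\rangle\imp P(f)$ with $\supp\alpha_i\subseteq B_{\pi i}$ for all $i$.

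There are two rules. In the second one, positions in different body atoms count as different.

\medskip\noindent
\textbf{Live}\quad Derive $\live(B)$ from a set of premises, provided that some $t\in\T^\infty$ has, over these premises, a run of depth $\omega$ from every $Q\in B$.

\medskip\noindent
\textbf{Unfold}\quad Take a clause $P_1(s_1),\ldots,P_l(s_l)\imp\Delta$ of $N$, a grading $\gamma_\pi$ for each position $\pi$ of the terms $s_j$, and a grading $\gamma_x$ for each variable $x$ of the clause. Derive $\langle\gamma_{y_1},\ldots,\gamma_{y_n}\rangle\imp S(f)$ if $\Delta=S(f(y_1,\ldots,y_n))$, and $\square$ if $\Delta$ is empty, provided that the following holds.
\begin{enumerate}[label=(U\arabic*)]
\item If $\pi$ is the root of $s_j$, then $\gamma_\pi(P_j)=K$.
\item If $\pi$ carries a function symbol $g$, then for every $P\in\supp\gamma_\pi$ there is a premise $C_{\pi,P}=(\langle\alpha^{\pi,P}_1,\alpha^{\pi,P}_2,\ldots\rangle\imp P(g))$ such that for all $i$ and $Q$
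\[ \gamma_{\pi i}(Q)\ \ge\ \min\bigl(\gamma_\pi(P)-1,\ \alpha_i^{\pi,P}(Q)\bigr). \]
Moreover, for every $i$ there is the premise $\live(D_{\pi i})$, where $D_{\pi i}=\bigcup_{P}\supp\alpha^{\pi,P}_i$.
\item For every variable $x$ there is the premise $\live(\supp\gamma_x)$, and $\gamma_x\ge\gamma_\pi$ for all occurrences $\pi$ of $x$ in the body.
\end{enumerate}

The judgement $\live(\emptyset)$ needs no premises. If $\live(B)$ is derivable, then so is $\live(B')$ for all $B'\subseteq B$.

\begin{example}\label{ex:parity}
For the clause set
\[ \{E(a),\quad E(x)\imp O(g(x)),\quad O(x)\imp E(g(x)),\quad E(x),O(x)\imp\} \]
we derive graded versions of the first three clauses, together with $\live(\{E\})$ and $\live(\{O\})$. The infinite tree $g(g(\cdots))$ then gives $\live(\{E,O\})$, and $\square$ follows.

In $N_2$ the clause $P(g(x))\imp P(x)$ is replaced by its three instances. Let $K\ge2$ and write $P^h$ for the grading that maps $P$ to $h$. We first derive $\langle P^K\rangle\imp P(g)$. Each application of Unfold to $P(g(g(y)))\imp P(g(y))$ can lower the grade, until we reach $\langle P^0\rangle\imp P(g)$. Now $P(g(b))\imp P(b)$ yields $\langle\rangle\imp P(b)$, and $\square$ follows. For $N_1$ the grade stays at $K$, and $\square$ is not derivable.
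\end{example}

The rule Live refers to infinite trees, but a finite look-ahead is enough. Put $m=2^{|\Pi|^2}+1$.

\begin{lemma}\label{lem:look}
Fix a set of judgements. If some tree has a run of depth $m$ from every $Q\in B$, then Live yields $\live(B)$. Applicability of Live can be decided in time $2^{\poly(\nu)}$ times a polynomial in the number of judgements.
\end{lemma}
\begin{proof}
Consider tuples of labels indexed by $B$. Say that a tuple \emph{steps} to $n$ tuples if, for one $n$-ary symbol $f$, the last condition on runs holds in every component. Let $Z_0$ consist of the tuples all of whose labels are live. Let $Z_{j+1}$ consist of the tuples in $Z_0$ that step to tuples in $Z_j$. The sequence decreases and $|Z_0|\le m-1$, so $Z_{m-1}=Z_m$. Runs of depth $m$ on a common tree show that $(\{Q\})_{Q\in B}$ steps to tuples in $Z_{m-1}$. From these tuples we can keep stepping inside $Z_{m-1}$, which builds a tree with runs of depth $\omega$. Conversely, runs of depth $\omega$ restrict to runs of depth $m$. So it suffices to compute $Z_{m-1}$.
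\end{proof}

\begin{theorem}[Model Construction]\label{thm:model}
If $\square$ is not derivable from $N$ with bound $K$, then $N$ has a $(K+2m)$-definite model.
\end{theorem}
\begin{proof}
All runs are over the set of derivable judgements. For $t\in\T$ let $\tau(t)$ be the set of all $Q$ such that $t$ has a run of depth $m$ from $Q$. It depends only on the $\approx_m$-class of $t$. By Lemma~\ref{lem:look}, every subset of $\tau(t)$ is live.

For $-m\le h\le K$ and $t=f(t_1,\ldots,t_n)$ we define $t\Vdash Q^h$ by induction on $h$. It holds if $Q\in\tau(t)$ and, in case $h>-m$, there is a derivable \emph{witness} $\langle\alpha_1,\ldots,\alpha_n\rangle\imp Q(f)$ with
\[ t_i\Vdash R^{\min(h-1,\,\alpha_i(R))}\qquad\text{for all $i$ and all $R\in\supp\alpha_i$.} \]
By induction, $t\Vdash Q^h$ implies $t\Vdash Q^{h'}$ for $-m\le h'\le h$, and it depends only on the $\approx_{h+2m}$-class of $t$. Hence $P^\M=\{t\mid t\Vdash P^K\}$ defines a $(K+2m)$-definite interpretation $\M$.

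Let $P_1(s_1),\ldots,P_l(s_l)\imp\Delta$ be in $N$, and let $s_j\sigma\in P_j^\M$ for all $j$. Write $t_\pi$ for the subterm at position $\pi$ of the instantiated body. We define gradings from the roots downwards such that
\[ t_\pi\Vdash P^{\gamma_\pi(P)}\qquad\text{for all $P\in\supp\gamma_\pi$.} \]
At the root of $s_j$, the predicate $P_j$ gets grade $K$ and all others get grade $0$. At a non-variable position $\pi$, we take the witnesses of the displayed statements as the premises $C_{\pi,P}$, and we let $\gamma_{\pi i}$ be the least grading allowed by (U2). This preserves the invariant. Also $D_{\pi i}\subseteq\tau(t_{\pi i})$, so $D_{\pi i}$ is live. Finally, let $\gamma_x$ be the least grading allowed by (U3). Then $x\sigma\Vdash R^{\gamma_x(R)}$ for all $R\in\supp\gamma_x$. In particular $\supp\gamma_x\subseteq\tau(x\sigma)$ is live.

So Unfold applies. As $\square$ is not derivable, we have $\Delta=S(f(y_1,\ldots,y_n))$. Let $t=f(y_1,\ldots,y_n)\sigma$. The conclusion of the inference is a witness for $t\Vdash S^K$, and it remains to show $S\in\tau(t)$. Label the root of $t$ by $\{S\}$, and label each position $\pi$ with $1\le|\pi|\le m$ by $\{R\mid t|_\pi\Vdash R^{1-|\pi|}\}$. These labels are subsets of $\tau(t|_\pi)$ and therefore live. The derived clause satisfies the run condition at the root, and the witnesses satisfy it at the other positions of depth less than $m$. Hence $S\in\tau(t)$ and $t\in S^\M$.
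\end{proof}

\section{Elementary Models}\label{sec:elem}

We now show that an elementary model prevents the derivation of $\square$ for all large bounds. The following example shows why we cannot simply round the model to a definite interpretation.

\begin{example}
Let $T^\I=\{f(s,t)\mid s\ne t\}$. Every definite superset of $T^\I$ violates the clause $\neg T(f(x,x))$. On the other hand, $T^\I$ has no greatest definite subset, because each of its terms is isolated. Its largest $k$-definite subset grows with $k$. A clause that builds $f(s,t)$ from $s$ and $t$ may then turn information of depth $k$ into information of depth $k+1$, so no choice of $k$ is obviously stable.
\end{example}

Our solution is to keep only those true atoms that are explained, at every scale, by properties of their arguments taken one at a time. These atoms turn out to form a definite set.

For this section fix an elementary interpretation $\I$, and $\delta\ge1$ such that membership in the sets $B^\I$ depends only on $\delta$-profiles. Let $J$ be a family of sets $J(B)\subseteq\T$, one for each $B\subseteq\Pi$, and let $t=f(t_1,\ldots,t_n)\in\T^\infty$. The pair $(B,t)$ is \emph{$h$-supported} by $J$ if there are $B_1,\ldots,B_n$ such that
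\begin{enumerate}[label=(S\arabic*)]
\item each $t_i$ is $\approx_h$-equivalent to an element of $J(B_i)$, and
\item $f(t'_1,\ldots,t'_n)\in B^\I$ whenever $t'_i\in B_i^\I$ and $t_i'\approx_h t_i$ for all $i$.
\end{enumerate}
This property is monotone in $J$, and it depends only on the $\approx_{h+1}$-class of $t$.

We choose \emph{scales} $1\le h_0<h_1<\cdots$ as follows. Every nonempty $B^\I$ contains a term of height less than $h_0$. Whenever (S2) fails for $h=h_j$, it has a counterexample with $\hgt(t_i')<h_{j+1}$ for all $i$. Such an $h_{j+1}$ exists, since there are only finitely many cases up to $\approx_{h_j}$.

A family $J$ is \emph{good} if $J(B)\subseteq B^\I$ for all $B$, and $(B,t)$ is $h_j$-supported by $J$ whenever $t\in J(B)$ and $\hgt(t)\ge h_{j+1}$. Unions of good families are good. From now on $J$ is the greatest good family, and support refers to $J$.

\begin{lemma}\label{lem:basic}
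\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $t\in B^\I$, and $(B,t)$ is $h_j$-supported for all $j$ with $\hgt(t)\ge h_{j+1}$, then $t\in J(B)$.
\item We have $J(\emptyset)=\T$, and $J(B)\subseteq J(B')$ for $B'\subseteq B$. If $B^\I\ne\emptyset$, then $J(B)\neq\emptyset$.
\item Let $t\in\T$ and $t\approx_{h_j}w\in J(B)$. Then $(B,t)$ is $h_i$-supported for all $i<j$ with $\hgt(t)\ge h_{i+1}$. If in addition $t\in B^\I$ and $\hgt(t)<h_{j+1}$, then $t\in J(B)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Ad (a). Adding $t$ to $J(B)$ gives a good family.

Ad (b). The family that assigns $\T$ to $\emptyset$ and nothing to the other sets is good. The remaining statements follow from (a) and the choice of $h_0$.

Ad (c). As $h_{i+1}\le h_j$, the term $w$ also has height at least $h_{i+1}$. So $(B,w)$ is $h_i$-supported, and $t\approx_{h_i+1}w$. The second statement follows by (a).
\end{proof}

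Let $X(B)$ be the closure of $J(B)$ in $\T^\infty$. Its finite elements are those of $J(B)$. The next lemma is the only place where we use that $\I$ is elementary.

\begin{lemma}\label{lem:interior}
For every $t\in X(B)$ there is an $h$ such that all $s\in\T$ with $s\approx_h t$ belong to $B^\I$.
\end{lemma}
\begin{proof}
\textit{Claim I:} Let $t=u\theta\in X(B)$, where $u$ is a finite term and $\theta$ maps its variables to $\T^\infty$. Then there are a number $h$ and sets $B_\pi$ with $t|_\pi\in X(B_\pi)$, for the positions $\pi$ of $u$, with the following property. If $\sigma$ is grounding, and $z\sigma\approx_h z\theta$ and $z\sigma\in B_\pi^\I$ for all variables $z$ and all occurrences $\pi$ of $z$, then $u\sigma\in B^\I$.

\textit{Proof of Claim I:} We first show that for each $f(t_1,\ldots,t_n)\in X(B)$ there are $h$ and sets $B_i$ such that $t_i\in X(B_i)$ and (S2) holds. If the tree is finite, take $B_i=\emptyset$ and $h$ greater than its height. If it is infinite, then for every $j$ it is $\approx_{h_{j+1}}$-equivalent to a term in $J(B)$. That term has height at least $h_{j+1}$, so the tree is $h_j$-supported for every $j$. For large $j$, condition (S1) implies $t_i\in X(B_i)$, because the finitely many sets $X(B')$ are closed.

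Now put $B$ at the root of $u$ and apply this step at all non-variable positions, from the root downwards. Condition (S2) persists when $h$ grows, so one $h$ serves all positions. Induction from the leaves gives $u|_\pi\sigma\approx_h t|_\pi$ and $u|_\pi\sigma\in B_\pi^\I$. \hfill$\Diamond$

\smallskip
Given $t=u\theta$, let $u^\circ$ arise from $u$ by substituting $z\theta$ for every variable $z$ whose image $z\theta$ is finite. A grounding substitution $\sigma$ for $u^\circ$ is \emph{spread} if the heights of the terms $z\sigma$ exceed $\hgt(u^\circ)$ and differ pairwise by more than $\hgt(u^\circ)$. The following is a standard argument from disunification.

\smallskip\noindent
\textit{Claim II:} If $\sigma$ is spread and $v,v'$ are subterms of $u^\circ$ with $v\sigma=v'\sigma$, then $v=v'$.

\textit{Proof of Claim II:} Otherwise a topmost difference between $v$ and $v'$ gives a variable $z$ and a subterm $v''\ne z$ with $z\sigma=v''\sigma$. The term $v''$ is not ground, since $\hgt(z\sigma)>\hgt(u^\circ)$. Let $z'$ be its variable with the highest image. Then $0\le\hgt(v''\sigma)-\hgt(z'\sigma)\le\hgt(u^\circ)$, so $z'=z$. Thus $z\sigma$ is a proper subterm of itself, which is impossible. \hfill$\Diamond$

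\smallskip
Let $t$ be infinite and let $u$ be its cut at depth $\delta$. We call the terms $u^\circ\sigma$ with spread $\sigma$ \emph{generic for $t$}. Every neighbourhood of $t$ contains generic terms of arbitrarily large height. By Claim II, all generic terms for $t$ have the same $\delta$-profile.

\smallskip\noindent
\textit{Claim III:} If $t\in X(B)$ is infinite, then all generic terms for $t$ belong to $B^\I$.

\textit{Proof of Claim III:} Apply Claim I to the cut $u$. Each variable $z$ of $u$ has a single occurrence $\pi$. If $z\theta$ is finite, then it belongs to $B_\pi^\I$. Otherwise $J(B_\pi)\subseteq B_\pi^\I$ contains arbitrarily high terms that are $\approx_h$-equivalent to $z\theta$. Choosing among them we obtain a spread $\sigma$ with $u^\circ\sigma\in B^\I$. The other generic terms have the same profile. \hfill$\Diamond$

\smallskip
We now prove the lemma. It is trivial for finite $t$, so let $t$ be infinite. For each $\delta$-profile $e$, take the cut of its $\approx_\delta$-class and apply a most general unifier of the equations between subterms listed in $e$. Call the result $u_e$. Every term with profile $e$ is an instance of $u_e$. Every ground instance of $u_e$ lies in the $\approx_\delta$-class of $e$ and satisfies at least the equations of $e$.

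The instances of $u_e$ form a closed subset of $\T^\infty$, and there are finitely many profiles. So we can choose $h$ such that for every $s\in\T$ with $s\approx_h t$, the profile $e$ of $s$ satisfies $t=u_e\theta$ for some $\theta$. By increasing $h$, we ensure that $s$ also agrees with $t$ on the finite terms $z\theta$. Thus $s$ is an instance of $u_e^\circ$.

Fix such an $s$ and apply Claim I to $u_e$, obtaining $h'$ and sets $B_\pi$. A finite $z\theta$ belongs to $B_\pi^\I$ for all occurrences $\pi$ of $z$. For each variable $z$ of $u_e^\circ$, choose a term $z\sigma\approx_{h'}z\theta$ that is generic for $z\theta$, in such a way that $\sigma$ is spread. By Claim III, $z\sigma\in B^\I_\pi$ holds for \emph{all} occurrences $\pi$ of $z$ simultaneously. So Claim I gives $s'=u_e^\circ\sigma\in B^\I$.

The term $s'$ is an instance of $u_e$. All its positions of depth at most $\delta$ are positions of $u_e^\circ$. By Claim II, an equation between two of them holds already in $u_e^\circ$, and hence in $s$. So $s'$ has the profile $e$, and $s\in B^\I$.
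\end{proof}

\begin{lemma}\label{lem:definite}
There is a $k\ge1$ such that every $J(B)$ is a union of $\approx_k$-classes of $\T$.
\end{lemma}
\begin{proof}
The sets $X(B)$ are compact. By Lemma~\ref{lem:interior} there is a scale $k=h_j$ such that, for all $B$, every term $s$ with $s\approx_k w\in J(B)$ belongs to $B^\I$. For such $s$ and $i\ge j$, the pair $(B,s)$ is $h_i$-supported by $B_1=\cdots=B_n=\emptyset$. Lemma~\ref{lem:basic}(c) provides the required support for $i<j$. So $s\in J(B)$ by Lemma~\ref{lem:basic}(a).
\end{proof}

We can now give grades a meaning. A term $t\in\T$ \emph{fits} $\gamma$ if for every $h\ge1$ it is $\approx_h$-equivalent to an element of $J(\gamma^{\ge h})$. Lemma~\ref{lem:basic}(b) has three consequences.
\begin{enumerate}[label=(F\arabic*)]
\item If $t\in J(B)$ and $\supp\gamma\subseteq B$, then $t$ fits $\gamma$.
\item If $t$ fits $\gamma$ and $\beta\le\gamma$, then $t$ fits $\beta$.
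\item If $t$ fits $\gamma$, $\ t\approx_h w\in J(\gamma^{\ge h})$, and $\min(h,\beta)\le\gamma$, then $w$ fits $\beta$.
\end{enumerate}
For (F3), consider a depth $h'$. If $h'\ge h$, then $\beta^{\ge h'}\subseteq\gamma^{\ge h}$, and $w$ itself is the required element. If $h'<h$, then $\beta^{\ge h'}\subseteq\gamma^{\ge h'}$, and the element that serves for $t$ also serves for $w$.

A graded clause $\langle\alpha_1,\ldots,\alpha_n\rangle\imp P(f)$ is \emph{true} if $f(t_1,\ldots,t_n)\in P^\I$ whenever each $t_i$ fits $\alpha_i$. The judgement $\live(B)$ is true if $B^\I\ne\emptyset$, and $\square$ is never true. True clauses lead not only into $\I$, but into $J$.

\begin{lemma}\label{lem:closure}
For each $P\in B$ let $\langle\alpha^P_1,\ldots,\alpha^P_n\rangle\imp P(f)$ be true, and let $\beta_i=\max_{P\in B}\alpha_i^P$. If each $t_i$ fits $\beta_i$, then $f(t_1,\ldots,t_n)\in J(B)$.
\end{lemma}
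\begin{proof}
By (F2), $f$ maps every tuple that fits $\beta_1,\ldots,\beta_n$ into $B^\I$. By Lemma~\ref{lem:basic}(a), it suffices to show $h_j$-support for every $j$. Take $B_i=\beta_i^{\ge h_j}$. Then (S1) holds because $t_i$ fits $\beta_i$. Suppose that (S2) fails. Then it has a counterexample $t_1',\ldots,t_n'$ with $\hgt(t_i')<h_{j+1}$. Lemma~\ref{lem:basic}(c) gives $t_i'\in J(B_i)$, so $t_i'$ fits $\beta_i$ by (F3). Hence $f(t_1',\ldots,t_n')\in B^\I$, a contradiction.
\end{proof}

\begin{lemma}[Soundness]\label{lem:sound}
If $\I\models N$ and $K\ge k$, with $k$ as in Lemma~\ref{lem:definite}, then every judgement derivable with bound $K$ is true.
\end{lemma}
\begin{proof}
We show that both rules preserve truth.

Ad Live. Let $t$ be the tree in the rule, and choose a finite $s\approx_k t$. Consider the run from some $Q\in B$. Replace the subtree of $t$ at each position $\pi$ of depth $k$ by an element of $J(B_\pi)$. Such elements exist by the premises and Lemma~\ref{lem:basic}(b). Going upwards with (F1) and Lemma~\ref{lem:closure}, we see that the resulting term lies in $J(\{Q\})$. It is $\approx_k$-equivalent to $s$, so $s\in J(\{Q\})\subseteq Q^\I$. As $Q$ was arbitrary, $s\in B^\I$.

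Ad Unfold. Let $\sigma$ map the head variables $y_i$ to arbitrary terms that fit $\gamma_{y_i}$. Let it map each other variable $x$ to an element of $J(\supp\gamma_x)$, which exists by (U3) and fits $\gamma_x$. We show that the subterm $t_\pi$ of the instantiated body fits $\gamma_\pi$, by induction from the leaves. At variables this is (F2).

Let $t_\pi=g(t_{\pi1},\ldots,t_{\pi n})$ and $h\ge1$. Put $B=\gamma_\pi^{\ge h}$ and $\beta_i=\max_{P\in B}\alpha_i^{\pi,P}$. We look for terms $w_i\approx_{h-1}t_{\pi i}$ that fit $\beta_i$. If $h=1$, any $w_i\in J(D_{\pi i})$ will do by (F1), and there is one because $\live(D_{\pi i})$ is true. If $h\ge2$, the induction hypothesis gives $w_i\in J(\gamma_{\pi i}^{\ge h-1})$ with $w_i\approx_{h-1}t_{\pi i}$. By (U2) we have $\min(h-1,\beta_i)\le\gamma_{\pi i}$, so $w_i$ fits $\beta_i$ by (F3). In both cases Lemma~\ref{lem:closure} yields $t_\pi\approx_h g(w_1,\ldots,w_n)\in J(B)$. This completes the induction.

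By (U1), each $s_j\sigma$ is $\approx_K$-equivalent to an element of $J(\{P_j\})$. Since $K\ge k$, it belongs to $J(\{P_j\})\subseteq P_j^\I$. As $\I\models N$, the clause has a head, and this head is true under $\sigma$.
\end{proof}

Lemma~\ref{lem:sound} and Theorem~\ref{thm:model} together give our first result.

\begin{theorem}[Linear Atoms Suffice]\label{thm:collapse}
For a finite MSLH clause set $N$ the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $N$ has an elementary model.
\item $N$ has a model represented by finitely many linear atoms.
\item There is a bound $K$ with which $\square$ is not derivable from $N$.
\end{enumerate}
\end{theorem}

\section{Deciding Representability}\label{sec:decide}

It remains to compute one bound that is as good as any other. We first separate the shape of a derivation from its grades.

An \emph{ungraded} judgement has sets of predicates in place of gradings. The \emph{slots} of an ungraded clause $\langle B_1,\ldots,B_n\rangle\imp P(f)$ are the pairs $(i,Q)$ with $Q\in B_i$. Other judgements have no slots. The rule Live depends only on supports, so it applies to ungraded judgements as it stands.

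A \emph{skeleton} of an Unfold inference has sets $A_\pi$ and $A_x$ in place of the supports of $\gamma_\pi$ and $\gamma_x$, and it has the corresponding ungraded premises and conclusion. We require $P_j\in A_\pi$ at the root of $s_j$, and $A_\pi\subseteq A_x$ at the occurrences of $x$. In addition, the skeleton contains a directed graph with costs. Its nodes are the pairs $(\pi,Q)$ with $Q\in A_\pi$, the pairs $(x,Q)$ with $Q\in A_x$, and the slots of each premise $C_{\pi,P}$. The nodes $(y_i,Q)$ are the slots of the conclusion. The graph is specified as follows.
\begin{itemize}
\item The nodes $(\pi,P_j)$ with $\pi$ the root of $s_j$ are the \emph{sinks}. Some of the nodes $(\pi,P)$ at non-variable positions are declared to be \emph{sources}.
\item For each occurrence $\pi$ of $x$ and each $Q\in A_\pi$, there is an edge of cost $0$ from $(x,Q)$ to $(\pi,Q)$.
\item Let $(\pi,P)$ be a node at a non-variable position that is not a source, and let $(i,Q)$ be a slot of $C_{\pi,P}$. Then $Q\in A_{\pi i}$ is required, and one of two edges is chosen: an edge of cost $1$ from $(\pi i,Q)$ to $(\pi,P)$, or an edge of cost $0$ from $(\pi i,Q)$ to that slot.
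\end{itemize}
A path inside one inference has cost at most $\nu$. A skeleton of a Live inference has no edges, sources or sinks. A \emph{skeleton derivation} is a finite tree of skeleton inferences. Its graph is obtained by identifying the slots of each premise with those of the conclusion that provides it. A \emph{skeleton refutation} is a skeleton derivation of $\square$.

\begin{lemma}\label{lem:skeleton}
The empty clause is derivable with bound $K$ if and only if there is a skeleton refutation in which all paths from a source to a sink have cost at least $K-1$.
\end{lemma}
\begin{proof}
Given a derivation tree with bound $K$, pass to supports. The sources are the nodes of grade $1$ at non-variable positions. For the other nodes, choose the edges according to which argument attains the minimum in (U2). Along an edge, the grade then increases by at most the cost. Sources have grade $1$ and sinks have grade $K$, which gives the bound on costs.

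Conversely, give each node of a skeleton refutation the grade $\min(K,1+c)$, where $c\le\infty$ is the least cost of a path from a source to that node. Sinks get grade $K$, which is (U1). Sources get grade $1$, so they impose no inequality in (U2). Again the grade increases by at most the cost along each edge. This gives the remaining inequalities of (U2) and (U3).
\end{proof}

\begin{lemma}\label{lem:bound}
One can compute a bound $K_N\le2^{\poly(\nu)}$ with the following property. If $\square$ is not derivable with some bound, then it is not derivable with bound $K_N$.
\end{lemma}
\begin{proof}
Following the method of~\cite{Boj15}, we replace bounded cost by finite cost in a game. Its positions are pairs $(E,M)$ of an ungraded judgement $E$ and a set $M$ of its slots. Play starts in $(\square,\emptyset)$, and a round has two moves.
\begin{itemize}
\item Prover chooses a skeleton inference with conclusion $E$ in which no path leads from a source, or from a slot in $M$, to a sink.
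\item Refuter chooses a premise $E'$ and a set $M'$ of its slots. For each slot in $M'$ he chooses a path in the inference that leads to it from a source or from a slot in $M$. Play continues in $(E',M')$.
\end{itemize}
A player who cannot move loses. A \emph{thread} is a concatenation of paths chosen in consecutive rounds. Refuter wins an infinite play if no thread has infinite cost.

\smallskip\noindent
\textit{Claim I:} If $\square$ is not derivable with some bound $K$, then Refuter has a winning strategy.

\textit{Proof of Claim I:} Let $L=K-1$, and let $v$ map the slots of $E$ to $\mathbb N\cup\{\infty\}$. Call $(E,v)$ \emph{blocked} if there is no skeleton derivation of $E$ in which all paths from a source to a sink cost at least $L$, and all paths from a slot $o$ of $E$ to a sink cost at least $L-v(o)$. By Lemma~\ref{lem:skeleton}, $\square$ is blocked. Refuter maintains a blocked pair $(E,v)$ with $M=\{o\mid v(o)<L\}$.

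Suppose that Prover has chosen an inference. For a slot $o'$ of a premise $E'$, let $v'(o')$ be the least value of a path to $o'$. Here a path from a source has its cost as its value, and a path from a slot $o$ of $E$ has its cost plus $v(o)$.

At least one of the pairs $(E',v')$ is blocked. Otherwise we could put the derivations of the premises on top of Prover's inference, and the result would show that $(E,v)$ is not blocked. Indeed, paths that enter the derivation of a premise satisfy the bounds by the definition of $v'$. A path from a source or a slot of $E$ to a sink of Prover's inference must start in a slot outside $M$, and for such slots there is nothing to satisfy.

Refuter chooses a blocked premise, and a path of least value for each slot with $v'(o')<L$. Along a thread, the value increases by exactly the cost and stays below $L$. So he wins. \hfill$\Diamond$

\smallskip
Let $q\le\nu^2$ bound the number of slots. The existence of a thread of infinite cost is recognized by a nondeterministic B\"uchi automaton with $O(q)$ states. It reads, for each round, the end points of the chosen paths and whether their costs are positive. We use two standard facts. A B\"uchi automaton with $r$ states has an equivalent deterministic parity automaton with $2^{O(r\log r)}$ states~\cite{Pit07}, and parity games are positionally determined~\cite{EJ91}. Hence, if Refuter wins, he has a winning strategy that depends only on the position, the state of the parity automaton, and Prover's current move. Let $Z\le2^{\poly(\nu)}$ bound the number of pairs of a position and a state.

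\smallskip\noindent
\textit{Claim II:} If Refuter has a winning strategy, then every skeleton refutation contains a path from a source to a sink of cost at most $(Zq+1)\nu$.

\textit{Proof of Claim II:} Let Refuter use a strategy as above. Then a thread has positive cost in at most $Zq$ rounds. Otherwise, two of these rounds end in the same position and state, with the thread at the same slot. Prover could repeat the moves between them forever, and she would obtain a thread of infinite cost.

Now let Prover follow a given skeleton refutation, starting at its root. The refutation is finite and Refuter is never stuck, so she reaches an inference that she is not allowed to choose. It contains a path to a sink from a source or from a slot in $M$. Every slot in $M$ is the end of a thread that starts in a source. Together this gives a path from a source to a sink of cost at most $(Zq+1)\nu$. \hfill$\Diamond$

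\smallskip
By the two claims and Lemma~\ref{lem:skeleton}, we can take $K_N=(Zq+1)\nu+2$.
\end{proof}

\begin{theorem}[Decidability]\label{thm:upper}
It is decidable in time $2^{\poly(\nu)}$ whether a finite MSLH clause set of size $\nu$ has an elementary model. If it has one, then it has a model represented by at most $2^{2^{2^{\poly(\nu)}}}$ linear atoms of height at most $2^{\poly(\nu)}$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:collapse} and Lemma~\ref{lem:bound}, it suffices to saturate with bound $K_N$. There are $2^{\poly(\nu)}$ judgements. An Unfold inference consists of polynomially many gradings and premises, so all candidates can be enumerated in time $2^{\poly(\nu)}$. The rule Live is handled by Lemma~\ref{lem:look}.

If $\square$ is not derived, Theorem~\ref{thm:model} gives a $d$-definite model with $d=K_N+2m$. It is represented by at most one atom for each predicate and each $\approx_d$-class. The number of these classes is at most doubly exponential in $d$.
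\end{proof}

Neither the running time nor the size of the representation can be substantially improved.

\begin{theorem}[Lower Bounds]\label{thm:lower}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Deciding whether an MSLH clause set has an elementary model is EXPTIME-hard, even for satisfiable clause sets.
\item For every $r\ge1$ there is an MSLH clause set of size polynomial in $r$ that has a model represented by atoms, but for which every such representation, linear or not, has at least $2^{L/2-1}$ atoms, where $L=2^{2^r}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Ad (a). It is EXPTIME-complete to decide whether a Datalog program over the constants $0,1$ entails a ground atom $G$~\cite{DEGV01}. Write every atom $R(\bar t)$ as $T(f_R(\bar t))$. For $c\in\{0,1\}$ add the clauses $V_c(c)$ and $V_c(x),V_c(y)\imp T(e(x,y))$. In every rule, replace the head $T(f_R(t_1,\ldots,t_n))$ by $T(f_R(y_1,\ldots,y_n))$ with fresh variables, and add the atoms $T(e(y_i,t_i))$ to the body. The result is an MSLH clause set whose least model is finite and encodes the least model of the program.

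Now add the four parity clauses of Example~\ref{ex:parity}, with the unit $E(a)$ replaced by $G\imp E(a)$. The clause set remains satisfiable. If $G$ is not entailed, its least model is a finite set of ground atoms. If $G$ is entailed, every model contains $E(g^{2k}(a))$ and $O(g^{2k+1}(a))$, and these two terms are $\approx_k$-equivalent. So there is no definite model and, by Theorem~\ref{thm:collapse}, no elementary one. Since EXPTIME is closed under complement, the claim follows.

Ad (b). We use constants $a,b$, a binary symbol $f$, and a binary counter for the height of perfect trees. For $0\le j<r$ let
\[ \Gamma=S_0(f(x,y)),\ldots,S_{r-1}(f(x,y)),\qquad \Gamma_j=\Gamma,\,C_0^1(x),\ldots,C_{j-1}^1(x),\,C_j^0(x). \]
For $0\le i,j<r$ and $c\in\{0,1\}$ take the clauses
\[
\begin{array}{ll}
C_i^0(a),\quad C_i^0(b), & C_i^c(x),C_i^c(y)\imp S_i(f(x,y)),\\[2pt]
\Gamma_j\imp C_i^0(f(x,y))\ \text{ for } i<j,\qquad & \Gamma_j\imp C_j^1(f(x,y)),\\[2pt]
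\Gamma_j,C_i^c(x)\imp C_i^c(f(x,y))\ \text{ for } i>j.\qquad &
\end{array}
\]
In the least model, $C_i^c(t)$ holds exactly if $t$ is a perfect tree of height less than $2^r$ and bit $i$ of its height is $c$. Add $E(a)$, $O(b)$ and $\neg E(x)\lor\neg O(x)$. For $U,V\in\{E,O\}$ add $\Gamma,U(x),V(y)\imp W(f(x,y))$, where $W=E$ if $U=V$, and $W=O$ otherwise. The clause set is satisfiable and its least model is finite, so ground atoms represent it.

Consider the perfect trees of height $2^r$, which have $L$ leaves. In every model, $E$ holds for exactly those $2^{L-1}$ of them that have an even number of leaves $b$. Let $E(u)$ be an atom of a representation that covers one of these trees. Each variable of $u$ occurs at least twice, since otherwise we could change a single leaf and stay in $E$. Hence a perfect instance of $u$ of this height is determined by a fixed set of at most $L/2$ leaves. So each atom covers at most $2^{L/2}$ of the trees.
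\end{proof}

\section{Discussion}\label{sec:discussion}

For MSLH clause sets, all formalisms between linear atoms and first-order formulas over the term algebra solve the same problems, and these problems can be recognized in exponential time. Together with~\cite{TVW19}, this gives a fairly complete picture of the fragment. Every satisfiable clause set has a model given by a tree automaton. Graded saturation decides whether the automaton can be traded for atoms, and the trade may require triply exponentially many of them. What non-linear atoms add in general, namely models for clause sets that have no finite ones, is of no use on this fragment.

The results concern the existence of a representable model. A negative answer excludes success for every calculus that is confined to elementary models. A positive answer does not imply that a particular calculus will find one. Theorem~\ref{thm:collapse} also does not say that the formalisms are equally succinct, and the lower bound of Theorem~\ref{thm:lower}(b) is proved for sets of atoms only. We do not know the worst-case size of a representation by first-order formulas.

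The examples in the introduction show that Theorem~\ref{thm:collapse} does not extend to all clause sets with non-linear or with deep heads. Our proofs also use the Horn property, and we make no claim for clauses with several positive literals. Finally, the bound $K_N$ is only needed for negative answers. By Theorem~\ref{thm:model}, every bound with which saturation ends without $\square$ already yields a model. So an implementation can start with small bounds and increase them.

\end{document}
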